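\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbq}{\mathbb{Q}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\graph}{{\rm graph\,}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{Borel universality in the sensitivity analysis of countable games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

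\begin{abstract}
We determine how the equilibrium probability of an action can depend on a single payoff in games with countably many actions. Fix $\kappa<1$. For every Borel function $\phi:[0,1]\to[0,\kappa]$ there is a bounded zero-sum matrix game such that, when $x$ is added to one entry, the equilibrium is unique and plays a marked row with probability $\phi(x)$. More generally, we characterize the pairs of set-valued mappings into $[0,\kappa]$ that arise as this probability in exact equilibria and in the limit of approximate equilibria. Every such $\phi$ also arises from a subsidy to one action in a strictly monotone static mean field game. Consequently, Feinstein's limit formula for the set of equilibria does not pass to the probability of an action, and no iteration of limits of fixed countable height, starting from upper or lower continuous mappings, can replace it.
\end{abstract}

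\section{Introduction}\label{Sec:Intro}
Payoffs are seldom known exactly, so it matters how the equilibria of a game respond to a parameter. Feinstein~\cite{F} studies this question on strategy spaces that need not be compact. Write $h(x)$ for the set of Nash equilibria at the parameter $x$ and $h^\epsilon(x)$ for the set of $\epsilon$-equilibria. For continuous games, $h$ has a closed graph \cite[Proposition 3.5]{F}. It is continuous if, in addition, it is single-valued and the strategy spaces are compact \cite[Remark 3.7]{F}. Without compactness, but with uniformly continuous payoffs, \cite[Theorem 3.15]{F} gives
\begin{equation}\label{Eq:F}
h(x)=\lim_{\epsilon\searrow0}\liminf_{n\to\infty}h^\epsilon(x_n)=\lim_{\epsilon\searrow0}\limsup_{n\to\infty}h^\epsilon(x_n)
\end{equation}
for $x_n\to x$ in the domain of $h$. The inner limits are Kuratowski limits and the outer limit is an intersection.

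We ask whether more can be said in the non-compact case. In applications one reports a statistic of the equilibrium, such as the probability of one action. One would like~\eqref{Eq:F} to hold for that statistic, or at least to know that a unique equilibrium is continuous at most parameters. If the strategy space and the payoff may be arbitrary, counterexamples are immediate. Indeed, the graph of a Borel function is a continuous injective image of a Polish space \cite[Theorem 13.7]{Kechris}, and a single player can be paid to match the first coordinate of the image to $x$. The real question is whether the usual structural assumptions help. We consider two classes in which they are very strong: zero-sum matrix games where the parameter enters \emph{one entry}, and strictly monotone potential mean field games where it is a subsidy to \emph{one action}.

Games with prescribed solutions go back to, e.g., \cite{BKS,GG}; those works treat one game at a time. For finite games with many players, the universality theorems of \cite{Datta,Levy,VV} realize algebraic and semialgebraic sets and functions. Continuity results for non-compact zero-sum games under inf-compactness conditions are given in~\cite{FKZ}. For the measurability of values and equilibria we refer to, e.g., \cite{Nowak,PS,HL}.

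The closest earlier results that we know come from outside game theory. The inverse of an injective bounded operator on $\ell^1$ can have arbitrarily high Borel class. This follows from work of McGehee, Sarason, Saint-Raymond, Plichko and Ostrovskii; see \cite[Corollary 3.4]{Ost}. Also, a bounded strictly positive definite kernel need not metrize weak convergence~\cite{SG}. Our encoding lemma rests on the same phenomenon. Those results concern linear operators on a whole space, whereas we need a prescribed function to appear along the equilibrium path of a one-parameter family. To our knowledge, no such realization theorem was available for either class of games.

Figure~\ref{Fig:Main} displays our main result, Theorem~\ref{Thm:Main}. Let $o$ be the probability of a marked row. Its exact values $S(x)$ and limiting approximate values $T(x)$ form nested intervals, $S$ has an analytic graph, and $T$ has a closed graph and nonempty values. We prove that, for probabilities bounded away from $1$, \emph{there are no other restrictions}. In particular, any Borel function into $[0,\kappa]$, with $\kappa<1$, is the outcome of a game with a unique equilibrium at every parameter, while $T\equiv[0,\kappa]$. This is so even though the columns of our matrices converge uniformly, so that only one player's action space is non-compact in an essential way. As a consequence, the number of iterated limits needed to recover the outcome has no countable upper bound (Corollary~\ref{Cor:Tower}). Theorem~\ref{Thm:MFG} realizes the same Borel functions in static mean field games that satisfy the strict monotonicity condition of Lasry and Lions~\cite{LL}.

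\begin{figure}[t]
\centering
$\boxed{\;\underbrace{S(x)=o[h(x)]}_{\text{analytic graph}}\quad\subseteq\quad\underbrace{T(x)=\lim_{\epsilon\searrow0}\liminf_{n\to\infty}o[h^\epsilon(x_n)]}_{\text{closed graph, nonempty values}}\;}$
\caption{Every such pair with convex values in $[0,\kappa]$, $\kappa<1$, is obtained by varying one entry of a countable zero-sum game.}
\label{Fig:Main}
\end{figure}

Section~\ref{Sec:Motivation} shows the basic mechanism in a one player example. Section~\ref{Sec:Setting} fixes notation and proves the necessary conditions. Zero-sum games are treated in Section~\ref{Sec:ZeroSum}, their consequences for sensitivity analysis in Section~\ref{Sec:Limits}, and mean field games in Section~\ref{Sec:MFG}. Two tools that involve no games are proved in the appendices: a linear encoding of Borel functions (Appendix~\ref{Sec:Codes}) and a linear program for the parabola (Appendix~\ref{Sec:LP}).

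\section{Motivating example}\label{Sec:Motivation}
For $x\in[0,1]$ and $n\geq0$ let $g_n(x):=\min\{nx,1\}$. A single player chooses a nonnegative sequence $v$ with $\|v\|_1\leq1$ and receives
\[-\sum_{n\geq0}2^{-n}\bigl(v_n-g_{n+1}(x)+g_n(x)\bigr)^2.\]
This payoff is Lipschitz in $(x,v)$ and strictly concave in $v$. The unique optimum is $v_n=g_{n+1}(x)-g_n(x)$. Each coordinate is continuous in $x$, but the total mass $\sum_nv_n$ equals $\ind_{\{x>0\}}$. Formula~\eqref{Eq:F} holds at $x=0$ and returns the zero sequence. However, any strategy supported on distant coordinates is $\epsilon$-optimal there. The total mass therefore ranges over all of $[0,1]$ on $h^\epsilon(0)$, for every $\epsilon>0$.

The example suggests that countably many linear equations can take a monotone limit, and that the limit is again a bounded linear function of the strategy. The limit can then be used in further equations, and the monotone class theorem yields every bounded Borel function. Two difficulties remain. Above, the parameter enters infinitely many terms, and does so nonlinearly; we must generate this dependence from a single payoff. Also, in a matrix game the equations are enforced by an opponent, whose optimal strategy must be unique as well.

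\section{Sensitivity of equilibria to a single payoff}\label{Sec:Main}

\subsection{Setting and notation}\label{Sec:Setting}
Let $\bbn:=\{0,1,\dots\}$ and $\bbx:=[0,1]$, and fix $\kappa\in(0,1)$. For a countable set $R$, let $\ell^1_+(R)$ be the nonnegative cone of $\ell^1(R)$, and let $\Delta(R)$ be the set of probability vectors with the $\ell^1$ metric. Power sets are denoted by $\pcal$. A subset of a Polish space is \emph{analytic} if it is a continuous image of a Polish space.

\begin{definition}\label{Defn:Game}
A \textbf{\emph{one-entry game}} consists of countable sets $R$ and $C$, a bounded matrix $G\in\bbr^{R\times C}$, an entry $(i_0,j_0)$ and a marked row $\star$. We require a column $j_\infty$ such that $\{j\in C\mid\sup_i|G_{ij}-G_{ij_\infty}|>\eta\}$ is finite for every $\eta>0$. At the parameter $x\in\bbx$, the row player chooses $p\in\Delta(R)$ to maximize, and the column player chooses $q\in\Delta(C)$ to minimize,
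\[f(x,p,q):=\sum_{i,j}G_{ij}\,p(i)q(j)+x\,p(i_0)q(j_0).\]
The \textbf{\emph{outcome}} of a profile is $o(p,q):=p(\star)$.
\end{definition}

The payoff is Lipschitz and there are no constraints, so these games satisfy the assumptions of~\cite{F}. The condition on the columns makes the payoff matrix a uniform limit of matrices with finitely many distinct rows and columns. Hence the game has a value at every $x$.

Let $h(x)$ be the set of Nash equilibria, that is, of pairs of optimal strategies. Let $h^\epsilon(x)$ be the set of profiles at which each player's regret (the supremum of her gains from deviating) is less than $\epsilon$. Define the exact and the limiting approximate outcomes by
\[S(x):=o[h(x)],\qquad T(x):=\bigcap_{\epsilon>0}\cl o[h^\epsilon(x)].\]

\begin{proposition}\label{Prop:Necessary}
In every one-entry game:
\begin{enumerate}
\item $S(x)\subseteq T(x)$, both sets are convex, and $T(x)\neq\emptyset$ for every $x\in\bbx$;
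\item $\graph S$ is analytic and $\graph T$ is closed.
\end{enumerate}
Moreover, $T(x)=\lim_{\epsilon\searrow0}\liminf_no[h^\epsilon(x_n)]=\lim_{\epsilon\searrow0}\limsup_no[h^\epsilon(x_n)]$ whenever $x_n\to x$.
\end{proposition}
\begin{proof}
The sum of the two regrets is $\gamma(x,p,q):=\sup_{p'}f(x,p',q)-\inf_{q'}f(x,p,q')$. Thus $h(x)$ is the zero set of $\gamma(x,\cdot,\cdot)$, and
\begin{equation}\label{Eq:T}
y\in T(x)\iff\text{there are }(p^n,q^n)\text{ with }\gamma(x,p^n,q^n)\to0\text{ and }p^n(\star)\to y.
\end{equation}
The function $\gamma$ is convex in $(p,q)$, and its infimum over $(p,q)$ is $0$ because the game has a value. This gives (1). Since $\gamma$ is Lipschitz, $\graph h$ is a closed subset of a Polish space, and its continuous image $\graph S$ is analytic. The Lipschitz property and a diagonal argument in~\eqref{Eq:T} show that $\graph T$ is closed. Finally, each regret is $1$-Lipschitz in $x$. So $h^\epsilon(x)\subseteq h^{2\epsilon}(x_n)\subseteq h^{3\epsilon}(x)$ for all large $n$, and the last claim follows.
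\end{proof}

Thus $T$ is what the right side of~\eqref{Eq:F} produces when it is applied to outcomes. A similar limit of approximate equilibrium payoffs defines the set values of~\cite{FRZ}.

\subsection{Zero-sum games}\label{Sec:ZeroSum}
The main theorem is the converse of Proposition~\ref{Prop:Necessary}.

\begin{theorem}\label{Thm:Main}
Let $S^*,T^*:\bbx\to\pcal([0,\kappa])$ have properties (1) and (2) of Proposition~\ref{Prop:Necessary}. Then there is a one-entry game with $S=S^*$ and $T=T^*$. If $\graph S^*$ is Borel, the game can be chosen so that $h(x)$ is a singleton whenever $S^*(x)$ is a singleton.
\end{theorem}

The game has three parts. A linear program turns the varying entry into a point $(t,t^2)$ of a parabola. A family of tests forces the row player to encode a probability measure with these two moments, hence with zero variance. A chain of unused rows prevents the column player from ever playing a test.

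\begin{proof}
Put $t(x):=1/(4-x)\in[\frac14,\frac13]$, an injective function of $x$.

\smallskip\noindent\emph{The encoding.}
Choose a standard Borel space $Z_S$ and a Borel map from $Z_S$ onto $\graph S^*$. If the graph is Borel, take the graph itself and the identity map. Let $Z_k$, $k\in\bbn$, be copies of $\graph T^*$, and let $Z$ be the disjoint union of $Z_S$ and all the $Z_k$. Then $Z$ is an uncountable standard Borel space with a natural Borel map $(\pi,\psi):Z\to\graph T^*$. Write $\tau:=t\circ\pi$.

Apply Corollary~\ref{Cor:Measures} to the functions $\tau,\tau^2,\psi,\ind_{Z_0},\ind_{Z_1},\dots$. We obtain a countable set $A$, an index $a_0\in A$, a map $u:Z\to\ell^1_+(A)$ with $M:=\sup_z\|u(z)\|_1<\infty$, and bounded linear functionals $N_l$, $l\in\bbn$, such that
\begin{equation}\label{Eq:Measures}
\{v\in\ell^1_+(A)\mid v(a_0)=1,\ N_l(v)=0\ \forall l\}=\Bigl\{\int u\,d\mu\Bigm|\mu\text{ a probability measure on }Z\Bigr\}.
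\end{equation}
For each listed function $g$ we also obtain a bounded linear functional $\widehat g$ with $\widehat g(\int u\,d\mu)=\int g\,d\mu$. Fix $\delta>0$ with $\kappa+\delta(M+3)<1$.

\smallskip\noindent\emph{The rows.}
Let $R:=\{\circ,\star\}\sqcup\{\sigma_k\}_{k\in\bbn}\sqcup\{\rho_k\}_{k\in\bbn}\sqcup A$. We describe $p\in\Delta(R)$ by the coordinates
\[y:=p(\star),\quad s_0:=\frac{p(\sigma_0)}\delta,\quad s_k:=\frac{p(\sigma_k)}\delta-2^{-k}\ \ (k\geq1),\quad r_k:=p(\rho_k),\quad v:=\frac{p|_A}\delta.\]
These determine $p$, since the row $\circ$ carries the remaining mass. As in Appendix~\ref{Sec:LP}, let
\[c(s):=\sum_{k\geq1}2^{-k}s_k,\qquad\alpha_k(s):=s_k-s_{k+1},\qquad\beta_k(s):=2^{-k}-s_k-s_{k+1}.\]
Let $\gcal$ be the following countable indexed family of \emph{tests}, which are functions of $(y,s,v)$:
\begin{enumerate}
\item[(a)] $\pm(v(a_0)-1)$ and $\pm N_l(v)$ for $l\in\bbn$;
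\item[(b)] $\pm(\widehat\tau(v)-s_0)$, $\ \pm(\widehat{\tau^2}(v)-s_0+c(s))$ and $\pm(\widehat\psi(v)-y)$;
\item[(c)] $\theta(s_0,s_0-c(s),y)$ for every affine $\theta:\bbr^3\to\bbr$ with rational coefficients that is nonnegative on the compact set $W:=\{(t(x'),t(x')^2,y')\mid(x',y')\in\graph T^*\}$;
\item[(d)] $-\widehat{\ind_{Z_k}}(v)$ for $k\in\bbn$.
\end{enumerate}

\noindent\emph{The columns.}
Let $w_k:=8(2/3)^k$, and choose $\eta_g>0$ with $\sum_{g\in\gcal}\eta_g(1+\sup_p|g(p)|)<\infty$. We specify each column by the payoff that $p$ receives against it:
\[\begin{array}{ll}
\text{the column }j_\infty: & c(s),\\[2pt]
\text{the column }j_0: & c(s)+1-(4-x)s_0,\\[2pt]
\text{two program columns for each }k\in\bbn:\quad & c(s)+w_k\alpha_k(s)\ \text{ and }\ c(s)+w_k\beta_k(s),\\[2pt]
\text{a chain column for each }k\in\bbn: & c(s)+2^{-k}(r_{k+1}-r_k),\\[2pt]
\text{a test column for each }g\in\gcal: & c(s)+\eta_g(g(p)+r_0).
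\end{array}\]
Each expression is a constant plus a bounded linear functional of $p$. It is therefore the expected payoff of the column obtained by evaluating it at the pure rows. By the choice of weights, the matrix is bounded and its columns converge uniformly to $j_\infty$. The parameter appears only in the entry $(\sigma_0,j_0)$, as $x/\delta$. Multiplying all payoffs by $\delta$ gives a one-entry game and changes none of $h$, $S$ and $T$, so we work with the payoffs as displayed.

Fix $x$, and write $t:=t(x)$ and $\bar c:=t-t^2$. Let $\bar s,\bar\alpha_k,\bar\beta_k$ be as in Appendix~\ref{Sec:LP} for this $t$.

\smallskip\noindent\emph{Step 1: the value is $\bar c$, $S^*(x)\subseteq S(x)$ and $T^*(x)\subseteq T(x)$.}
Let $\bar q$ put mass $t(1-2t)$ on $j_0$, mass $\bar\beta_k/w_k$ on the column containing $\alpha_k$, mass $\bar\alpha_k/w_k$ on the column containing $\beta_k$, and the rest on $j_\infty$. By~\eqref{Eq:Bounds},
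\[\bar q(j_\infty)\geq1-\tfrac18-\tfrac18\sum_{k\geq0}(\tfrac34)^k=\tfrac38.\]
By Lemma~\ref{Lemma:LP}(2), every $p$ receives exactly $\bar c$ against $\bar q$.

For $z\in Z$ with $\pi(z)=x$, define $p^z$ by $y=\psi(z)$, $s=\bar s$, $r=0$ and $v=u(z)$. The rows other than $\circ$ have total mass at most $\kappa+\delta(3+M)<1$. So $p^z\in\Delta(R)$, and $p^z$ gives positive mass to $\circ$ and to every $\sigma_k$. Since $\bar s_0=t$ and $\bar s_0-c(\bar s)=t^2$, the tests (a)--(c) are nonnegative at $p^z$. The $k$th test in (d) equals $-\ind_{Z_k}(z)$. Hence $p^z$ guarantees $\bar c$ if $z\in Z_S$. If $z\in Z_k$, it guarantees $\bar c$ minus the weight $\eta_g$ of that test, and these weights tend to $0$ as $k\to\infty$.

Every point of the nonempty set $\{x\}\times T^*(x)$ has a copy in every $Z_k$. So the value is $\bar c$ and $\bar q$ is optimal. The first inclusion follows by taking $z\in Z_S$, and the second follows from~\eqref{Eq:T}.

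\smallskip\noindent\emph{Step 2: $T(x)\subseteq T^*(x)$.}
Let $y\in T(x)$. By~\eqref{Eq:T} there are strategies $p^n$, with coordinates $(y^n,s^n,r^n,v^n)$, that guarantee $\bar c-\epsilon_n$, where $\epsilon_n\to0$ and $y^n\to y$. The column $j_\infty$ gives $c(s^n)\geq\bar c-\epsilon_n$. Playing against $\bar q$ gives
\[\bar c\geq\bar q(j_\infty)\,c(s^n)+(1-\bar q(j_\infty))(\bar c-\epsilon_n).\]
Thus $c(s^n)\to\bar c$. It follows that, in each fixed column, the term added to $c(s^n)$ has nonnegative lower limit.

The sequences $s^n$ and $r^n$ are bounded in $\ell^1$. Pass to a subsequence along which they converge coordinatewise to $s$ and $r$. Then $s,r\in\ell^1$ by Fatou's lemma, and $c(s)=\bar c$ by dominated convergence. The chain columns give $0\leq r_0\leq r_1\leq\cdots$, so $r=0$. The column $j_0$ and the program columns give $s_0\leq t$ and $\alpha_k(s),\beta_k(s)\geq0$. Using Lemma~\ref{Lemma:LP}(1) and then the test columns, we conclude that
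\begin{equation}\label{Eq:Limit}
s=\bar s,\qquad r=0,\qquad\liminf_{n\to\infty}g(p^n)\geq0\quad\forall g\in\gcal.
\end{equation}
In particular $\theta(t,t^2,y)\geq0$ for every $\theta$ in (c). The convex hull of $W$ is compact, so any point outside it is strictly separated from it by a rational affine function. Therefore $(t,t^2,y)$ is a convex combination of points of $W$. In that combination the first coordinate has mean $t$ and variance $0$, so only points with $x'=x$ occur. As $T^*(x)$ is convex, $y\in T^*(x)$.

\smallskip\noindent\emph{Step 3: $S(x)\subseteq S^*(x)$.}
Let $p$ be optimal. Applying~\eqref{Eq:Limit} to the constant sequence shows that $s=\bar s$, $r=0$ and all tests are nonnegative at $p$. By (a) and~\eqref{Eq:Measures}, $v=\int u\,d\mu$ for some probability measure $\mu$. By (d), $\mu(Z_S)=1$. By (b),
\[\int\tau\,d\mu=t,\qquad\int\tau^2\,d\mu=t^2,\qquad\int\psi\,d\mu=y.\]
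So $\mu$ is concentrated on $\{z\in Z_S\mid\pi(z)=x\}$. On this set $\psi$ takes values in the interval $S^*(x)$, and hence its mean $y$ lies in $S^*(x)$. If $\graph S^*$ is Borel and $S^*(x)$ is a singleton, this set is a single point $z$, and then $p=p^z$.

\smallskip\noindent\emph{Step 4: if $S^*(x)\neq\emptyset$, then $\bar q$ is the only optimal column strategy.}
Let $q$ be optimal, so that every row receives at most $\bar c$ against $q$. The rows $\circ$ and $\sigma_k$ receive exactly $\bar c$, because an optimal strategy $p^z$ uses them. Let $\zeta_k$ be $2^{-k}$ times the mass of $q$ on the $k$th chain column. Let $\zeta_{-1}:=\sum_g\eta_gq(g)$, where $q(g)$ is the mass on the test column of $g$.

The pure rows $\rho_k$ and $\circ$ have the same coordinates $(y,s,v)$. The payoff of $\rho_k$ against $q$ is therefore $\bar c+\zeta_{k-1}-\zeta_k$, and so
\[0\leq\zeta_{-1}\leq\zeta_0\leq\zeta_1\leq\cdots.\]
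Since $\zeta_k\leq2^{-k}$ for $k\geq0$, all these numbers vanish. Thus $q$ uses no chain column and no test column.

The payoff against $q$ now has the form $L(s;\lambda,a,b)$ of~\eqref{Eq:L}. Here $\lambda=q(j_0)$, and $a_k,b_k$ are $w_k$ times the masses of the program columns. The vectors $s$ of the pure rows $\sigma_k$ and $\circ$ differ in coordinate $k$ and in no other, and both rows receive $\bar c$. Hence $L(\cdot;\lambda,a,b)\equiv\bar c$, and Lemma~\ref{Lemma:LP}(2) gives $q=\bar q$. Together with Step~3, this proves the uniqueness statement.
\end{proof}

\begin{corollary}\label{Cor:Borel}
A function $\phi:\bbx\to[0,\kappa]$ is the outcome of a one-entry game with a unique equilibrium at every parameter if, and only if, it is Borel. The game can be chosen with $T\equiv[0,\kappa]$.
\end{corollary}
\begin{proof}
A function between Polish spaces is Borel if and only if its graph is Borel, and if and only if its graph is analytic \cite[Theorem 14.12]{Kechris}. Apply Proposition~\ref{Prop:Necessary} and Theorem~\ref{Thm:Main}.
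\end{proof}

\begin{remark}
These results are false for $\kappa=1$. The outcome $1$ is possible only when the pure row $\star$ is optimal, and the set of parameters at which that row is optimal is closed.
\end{remark}

\subsection{Consequences for sensitivity analysis}\label{Sec:Limits}
Corollary~\ref{Cor:Borel} shows that~\eqref{Eq:F} can fail for outcomes at every parameter, since all the functions $\phi$ share the same $T$. One might try to repair the formula with other approximations or with more limits. To rule this out, consider mappings $U$ from $\bbx$ to the nonempty compact subsets of $[0,1]$. For such sets, Kuratowski and Hausdorff convergence agree. Say that $U$ has \emph{height $0$} if it is upper or lower continuous in the Vietoris sense, as in~\cite{F}. Both $T$ and $x\mapsto\cl o[h^\epsilon(x)]$ have height $0$. For a countable ordinal $\xi>0$, say that $U$ has \emph{height $\xi$} if it is the pointwise limit of a sequence of mappings with heights less than $\xi$.

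\begin{corollary}\label{Cor:Tower}
For every countable ordinal $\xi$ there is a one-entry game, with a unique equilibrium at every parameter, for which $S$ does not have height $\xi$.
\end{corollary}
\begin{proof}
If $U$ has height $0$, then $\max U$ is semicontinuous and so of Baire class $1$. The maximum is continuous in the Hausdorff metric. By induction, $\max U$ is of Baire class $1+\xi$ when $U$ has height $\xi$. There is a Borel set $E\subseteq\bbx$ whose indicator is not of that class \cite[Theorems 22.4 and 24.3]{Kechris}. Take $\phi=\kappa\ind_E$ in Corollary~\ref{Cor:Borel}.
\end{proof}

\begin{corollary}\label{Cor:List}
Each of the following occurs in some one-entry game.
\begin{enumerate}
\item The mapping $h$ is single-valued and discontinuous at every parameter.
\item The mapping $h$ is single-valued and, for all $x,x'\in\bbx$ and $\epsilon>0$, the Hausdorff distance between $h^\epsilon(x')$ and $h(x)$ is at least $2\kappa$.
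\item The set $\{x\mid h(x)\neq\emptyset\}$ is a prescribed analytic subset of $\bbx$.
\item An equilibrium exists at every parameter, but $h$ has no Borel selection.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $T^*\equiv[0,\kappa]$ throughout. For (1), take $\phi=\kappa\ind_\bbq$. For (2), take $\phi\equiv0$ and use $\|p-p'\|_1\geq2|p(\star)-p'(\star)|$. For (3), let $S^*(x)$ be $\{0\}$ on the given set and empty elsewhere.

For (4), take disjoint sets $E_0,E_1\subseteq\bbx$ that have analytic complements and cannot be separated by a Borel set \cite[Section 35.A]{Kechris}. Let $S^*(x)$ be $\{0\}$ on $E_0$, $\{\kappa\}$ on $E_1$, and $[0,\kappa]$ elsewhere. Its graph
\[(E_1^c\times\{0\})\cup(E_0^c\times\{\kappa\})\cup((E_0^c\cap E_1^c)\times[0,\kappa])\]
is analytic. Given a Borel selection of $h$, the parameters with outcome $0$ would form a Borel set separating $E_0$ from $E_1$.
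\end{proof}

On compact strategy spaces, an upper continuous equilibrium mapping with nonempty values is continuous on a residual set of parameters~\cite{Fort}. This is the basis of the theory of essential equilibria~\cite{WJ}. In the game of (1), no equilibrium at any parameter is essential.

\begin{remark}
The examples can be moved to any non-compact Polish space $\mathbb{A}$ of row actions, for instance $\bbr$. Give $C$ the compact topology of a sequence converging to $j_\infty$, and identify $R$ with a closed discrete subset of $\mathbb{A}$. Take a locally finite family of disjoint balls around the points $i\in R$, and continuous functions $\chi_i:\mathbb{A}\to[0,1]$ supported in them with $\chi_i(i)=1$. Let $P(z)\in\Delta(R)$ put mass $\chi_i(z)$ on each $i\neq\circ$ and the rest on $\circ$. The payoff $f(x,P(z),j)-\min\{1,d(z,R)\}$ is bounded and jointly continuous in $(x,z,j)$. Each $z\notin R$ is strictly dominated by the mixture $P(z)$, so the mixed equilibria are those of the original game. Thus the compactness in \cite[Remark 3.7]{F} cannot be replaced by any weaker condition on a Polish action space alone.
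\end{remark}

\subsection{Mean field games}\label{Sec:MFG}
Mean field games are the application that motivates non-compactness in~\cite{F}. Consider a unit mass of players who choose from a countable set $R$. When the population distribution is $m\in\Delta(R)$, action $i$ pays
\begin{equation}\label{Eq:MFG}
F(x,i,m):=B_i+x\ind_{\{i=i_0\}}-\sum_{j\in R}K_{ij}\,m(j),
\end{equation}
where $B$ is bounded and $K$ is bounded and symmetric. An \emph{equilibrium} is a distribution $m$ concentrated on the maximizers of $F(x,\cdot,m)$. The game is \emph{strictly monotone} if $\langle m-m',K(m-m')\rangle>0$ for all distinct $m,m'\in\Delta(R)$. In that case the potential
\[\Phi(x,m):=\langle B,m\rangle+x\,m(i_0)-\tfrac12\langle m,Km\rangle\]
is strictly concave on $\Delta(R)$. Its gradient is $F(x,\cdot,m)$, so its maximizers are exactly the equilibria.

\begin{theorem}\label{Thm:MFG}
For every Borel function $\phi:\bbx\to[0,\kappa]$ there are a strictly monotone game of the form~\eqref{Eq:MFG} and an action $\star$ such that, at every $x\in\bbx$, the game has exactly one equilibrium $m_x$, and $m_x(\star)=\phi(x)$.
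\end{theorem}
\begin{proof}
Enumerate the rationals in $[0,1]$ as $z_1,z_2,\dots$. Let $D:=\{a_0,i_0\}\sqcup\{k_+,k_-\}_{k\geq1}$ and define $e:\bbx\to\ell^1_+(D)$ by
\begin{equation}\label{Eq:Hinge}
e(x)(a_0):=1,\qquad e(x)(i_0):=x,\qquad e(x)(k_\pm):=2^{-k}(x-z_k)^\pm,
\end{equation}
where the superscripts denote positive and negative parts. Corollary~\ref{Cor:Hinge} provides a countable set $A\supseteq D$, a bounded map $u:\bbx\to\ell^1_+(A)$ with $u(x)|_D=e(x)$, and bounded linear functionals $\widehat\phi,N_0,N_1,\dots$. They satisfy $\widehat\phi(u(x))=\phi(x)$, $N_l(u(x))=0$ and, for all $v\in\ell^1(A)$,
\begin{equation}\label{Eq:Rigid}
v|_D=0\ \text{ and }\ N_l(v)=0\ \ \forall l\quad\Longrightarrow\quad v=0.
\end{equation}
Rescale so that $\|N_l\|\leq2^{-l}$, and fix $\delta>0$ with $\kappa+\delta\sup_x\|u(x)\|_1<1$.

Let $R:=\{\circ,\star\}\sqcup A$. For $m\in\ell^1(R)$ write $v:=m|_A/\delta$ and $d_k:=2^{-k}(v(i_0)-z_k)$. Define
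\begin{align*}
\Psi(x,m):={}&(v(i_0)-x)^2+(v(a_0)-1)^2+\sum_{k\geq1}\Bigl[(v(k_+)-v(k_-)-d_k)^2+2v(k_+)v(k_-)\Bigr]\\
&+\sum_{l\geq0}N_l(v)^2+(m(\star)-\widehat\phi(v))^2.
\end{align*}
This is a continuous quadratic polynomial on $\ell^1(R)$. On $\Delta(R)$ every term is nonnegative, and the $k$th bracket vanishes exactly when $v(k_\pm)=d_k^\pm$. So the first line vanishes exactly when $v|_D=e(x)$. By~\eqref{Eq:Rigid}, $\Psi(x,\cdot)$ has exactly one zero $m_x$ in $\Delta(R)$. It is given by $v=u(x)$ and $m_x(\star)=\phi(x)$, with the remaining mass on $\circ$.

The only term of $\Psi$ that involves both $x$ and $m$ is $-2x\,m(i_0)/\delta$. Hence, up to an additive function of $x$, the function $-\frac\delta2\Psi$ is the potential $\Phi$ of a game of the form~\eqref{Eq:MFG}. Its unique maximizer is $m_x$.

It remains to check strict monotonicity. The $k$th bracket equals $(v(k_+)-d_k)^2+(v(k_-)+d_k)^2-d_k^2$. Since $\sum_{k\geq1}4^{-k}=\frac13$, the part of $\Psi$ that is homogeneous of degree two in $m$ is
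\begin{align*}
&\tfrac23v(i_0)^2+v(a_0)^2+\sum_{k\geq1}\Bigl[(v(k_+)-2^{-k}v(i_0))^2+(v(k_-)+2^{-k}v(i_0))^2\Bigr]\\
&\qquad+\sum_{l\geq0}N_l(v)^2+(m(\star)-\widehat\phi(v))^2.
\end{align*}
This form equals $\langle m,Km\rangle/\delta$ and is nonnegative on all of $\ell^1(R)$. If it vanishes, then $v=0$ by~\eqref{Eq:Rigid}, and so $m(\star)=0$. If moreover $m$ has total mass zero, then $m(\circ)=0$ as well, and $m=0$.
\end{proof}

\begin{remark}
Adding the equilibrium conditions at $x$ and $x'$ gives
\[\langle m_x-m_{x'},K(m_x-m_{x'})\rangle\leq|x-x'|.\]
Suppose that $K$ is strictly positive definite on all of $\ell^1(R)$ and that each of its rows vanishes at infinity. Then the associated norm metrizes weak convergence of probability measures~\cite{SG}, so $m_x$ is continuous in $x$. In Theorem~\ref{Thm:MFG} we can add $1$ to every entry of $K$. This leaves the equilibria unchanged and makes $K$ strictly positive definite on $\ell^1(R)$. Dropping the decay of the rows therefore takes us from continuous outcomes to arbitrary Borel ones.
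\end{remark}

\begin{remark}
In the game with $N\geq2$ players, let each player receive~\eqref{Eq:MFG} evaluated at the empirical distribution of the others. Since $F$ is affine in $m$, the unique symmetric mixed equilibrium is $m_x$. Moreover, the symmetric profile $m_{x'}$ has regret at most $|x-x'|$ at the parameter $x$. Choose $\phi$ with a dense graph in $\bbx\times[0,\kappa]$. Then, for every $N$, $x$ and $\epsilon>0$, the outcomes of symmetric $\epsilon$-equilibria come arbitrarily close to every point of $[0,\kappa]$.
\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
We have characterized the exact and limiting approximate outcomes, bounded away from $1$, of countable zero-sum games with one varying entry. In this class, the closed graph property of~\cite{F} and convexity already contain everything that can be said about the exact outcome. Uniqueness and uniform approximability by finite games give no regularity beyond Borel measurability, and neither does strict monotonicity in static mean field games. A sensitivity theory for statistics of equilibria on non-compact spaces therefore needs a further hypothesis, such as inf-compactness or decay of the interaction, that controls the escape of mass. Our constructions rely on that escape, and they make no claim about dynamic mean field games in which the state dynamics ensure tightness.

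\appendix
\section{Linear encodings of Borel functions}\label{Sec:Codes}
Throughout this appendix $Z$ is a measurable space and all index sets are countable.

\begin{definition}
A \textbf{\emph{code}} is a map $u:Z\to\ell^1_+(A)$ with measurable coordinates and $\sup_z\|u(z)\|_1<\infty$. Let $V_u$ be the closed linear span of its range. A function $g:Z\to\bbr$ is \textbf{\emph{readable}} from $u$ if $g=\widehat g\circ u$ for a bounded linear functional $\widehat g$ on $\ell^1(A)$. The code $u$ is a \textbf{\emph{rigid extension}} of a code $e:Z\to\ell^1_+(D)$ if $A\supseteq D$, $u(z)|_D=e(z)$ for all $z$, and $v\mapsto v|_D$ is injective on $V_u$.
\end{definition}

Any bounded linear relation that holds on the range of $u$ holds on $V_u$. Also, $V_u$ is the common kernel of countably many bounded linear functionals $N_l$. Indeed, by the Hahn--Banach theorem the open sets $\{N\neq0\}$, with $N$ vanishing on $V_u$, cover the complement of $V_u$. By separability, countably many of them suffice.

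For a code $e$, let $\hcal(e)$ be the set of functions that are readable from some rigid extension of $e$.

\begin{lemma}\label{Lemma:Code}
Let $e:Z\to\ell^1_+(D)$ be a code.
\begin{enumerate}
\item Every countable subfamily of $\hcal(e)$ is readable from a single rigid extension of $e$.
\item $\hcal(e)$ is a vector space, contains the coordinates of $e$, and is closed under bounded increasing pointwise limits of sequences.
\item Suppose that $\hcal(e)$ contains the constants and the indicators of a $\pi$-system generating the $\sigma$-algebra of $Z$. Then it contains every bounded measurable function.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Let $g_n$, $n\in\bbn$, be readable from a rigid extension $u^n$ with index set $D\sqcup A_n$. Choose $M_n>\sup_z\|u^n(z)\|_1$. On $D\sqcup\bigsqcup_nA_n$ define $u(z)$ to be $e(z)$ on $D$ and $2^{-n}M_n^{-1}u^n(z)$ on $A_n$. This is a code. The bounded operator $P_nv:=(v|_D,\,2^nM_nv|_{A_n})$ sends $u(z)$ to $u^n(z)$. Hence each $g_n$ is readable from $u$, and $P_nV_u\subseteq V_{u^n}$. If $v\in V_u$ and $v|_D=0$, the rigidity of $u^n$ gives $P_nv=0$ for every $n$. So $v=0$.

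\item The first claim follows from (1), and the second holds because $e$ is a rigid extension of itself. Let $g_n\in\hcal(e)$ increase to a bounded function $g$. By (1), all the $g_n$ are readable from one rigid extension $u$ with index set $A$. Append the coordinates
\[u'(z)(n):=g_{n+1}(z)-g_n(z),\qquad n\in\bbn.\]
They are nonnegative and their sum $g-g_0$ is bounded, so we obtain a code $u'$ on $A\sqcup\bbn$. Every $v\in V_{u'}$ satisfies $v|_A\in V_u$ and $v(n)=(\widehat g_{n+1}-\widehat g_n)(v|_A)$ for each $n$. Thus $u'$ is a rigid extension of $e$. The bounded functional $v\mapsto\widehat g_0(v|_A)+\sum_nv(n)$ reads $g$. Note that no uniform bound on the norms of the $\widehat g_n$ is needed.

\item Given (2), this is the functional monotone class theorem.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{Cor:Measures}
Let $Z$ be an uncountable standard Borel space, and fix countably many bounded Borel functions on $Z$. There are a code $u:Z\to\ell^1_+(A)$, an index $a_0\in A$ and bounded linear functionals $N_l$ satisfying~\eqref{Eq:Measures}, such that each of the given functions $g$ has a bounded linear functional $\widehat g$ with $\widehat g(\int u\,d\mu)=\int g\,d\mu$ for every probability measure $\mu$.
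\end{corollary}
\begin{proof}
By the Borel isomorphism theorem \cite[Theorem 15.6]{Kechris} we may take $Z=\{0,1\}^\bbn$. Let $D$ be the set of finite binary words, $a_0$ the empty word, and $[\omega]$ the cylinder of the word $\omega$. Put $e(z)(\omega):=2^{-|\omega|}\ind_{[\omega]}(z)$, so that $\|e(z)\|_1=2$. By Lemma~\ref{Lemma:Code}, the given functions are all readable from one rigid extension $u$ of $e$. Choose the $N_l$ with common kernel $V_u$.

The integral $\int u\,d\mu$ is taken coordinatewise. By Fubini's theorem it commutes with every bounded linear functional. This proves the formula for $\widehat g$ and the inclusion $\supseteq$ in~\eqref{Eq:Measures}. Conversely, let $v\in V_u$ be nonnegative with $v(a_0)=1$. The relations $v(\omega)=2v(\omega0)+2v(\omega1)$ hold on $V_u$. So there is a probability measure $\mu$ with $\mu[\omega]=2^{|\omega|}v(\omega)$ for every $\omega$. The vectors $v$ and $\int u\,d\mu$ lie in $V_u$ and agree on $D$, and hence are equal.
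\end{proof}

\begin{corollary}\label{Cor:Hinge}
Let $e$ be the code~\eqref{Eq:Hinge} on $Z=[0,1]$. Every bounded Borel function $\phi$ is readable from a rigid extension $u$ of $e$. In particular, there are bounded linear functionals $N_l$ that vanish on the range of $u$ and satisfy~\eqref{Eq:Rigid}.
\end{corollary}
\begin{proof}
The constants lie in $\hcal(e)$. For rational $z\in[0,1)$ and large $n$, so does the function
\[x\mapsto n\bigl[(x-z)^+-(x-z-\tfrac1n)^+\bigr].\]
These functions increase to $\ind_{(z,1]}$, and the intervals $(z,1]$ form a $\pi$-system generating the Borel sets. Apply Lemma~\ref{Lemma:Code}, and choose the $N_l$ with common kernel $V_u$.
\end{proof}

\section{A linear program for the parabola}\label{Sec:LP}
The program below comes from the classical expansion of $t-t^2$ in iterates of the tent map. That expansion is used in~\cite{Yar} for neural networks and in~\cite{BHH} for quadratic optimization. We need the additional fact that both the solution and the multipliers are unique for every $t$, including dyadic $t$.

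For $s\in\ell^1(\bbn)$ and $k\in\bbn$ recall that
\[c(s)=\sum_{k\geq1}2^{-k}s_k,\qquad\alpha_k(s)=s_k-s_{k+1},\qquad\beta_k(s)=2^{-k}-s_k-s_{k+1}.\]
Fix $t\in[\frac14,\frac13]$. Define $\bar s_0:=t$ and $\bar s_{k+1}:=\min\{\bar s_k,2^{-k}-\bar s_k\}$, and put $\bar\alpha_k:=\alpha_k(\bar s)$ and $\bar\beta_k:=\beta_k(\bar s)$. By induction,
\begin{equation}\label{Eq:Bounds}
0\leq\bar s_k\leq2^{-k},\qquad\bar\alpha_k,\bar\beta_k\geq0,\qquad\bar\alpha_k\bar\beta_k=0,\qquad\bar\alpha_k+\bar\beta_k\leq2^{-k}.
\end{equation}
For $\lambda\geq0$ and $a,b\in\ell^1_+(\bbn)$, define the continuous affine function
\begin{equation}\label{Eq:L}
L(s;\lambda,a,b):=c(s)+\lambda\Bigl(1-\frac{s_0}t\Bigr)+\sum_{k\geq0}\bigl(a_k\alpha_k(s)+b_k\beta_k(s)\bigr).
\end{equation}

\begin{lemma}\label{Lemma:LP}
\begin{enumerate}
\item We have $c(\bar s)=t-t^2$. If $s\in\ell^1(\bbn)$ satisfies $s_0\leq t$, $c(s)\geq t-t^2$ and $\alpha_k(s),\beta_k(s)\geq0$ for all $k$, then $s=\bar s$.
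\item $L(\cdot;\lambda,a,b)\equiv t-t^2$ if, and only if, $\lambda=t(1-2t)$, $a=\bar\beta$ and $b=\bar\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\alpha_k(s)\beta_k(s)=2^{-k}(s_k-s_{k+1})-s_k^2+s_{k+1}^2$. Summing over $k$ gives
\begin{equation}\label{Eq:Identity}
c(s)+\sum_{k\geq0}\alpha_k(s)\beta_k(s)=s_0-s_0^2\qquad\forall s\in\ell^1(\bbn).
\end{equation}
\begin{enumerate}
\item The first claim is~\eqref{Eq:Identity} at $\bar s$. For the second, note that $s_0-s_0^2$ is strictly increasing for $s_0\leq t$. So~\eqref{Eq:Identity} forces $s_0=t$ and $\alpha_k(s)\beta_k(s)=0$ for all $k$. As both factors are nonnegative, $s_{k+1}=\min\{s_k,2^{-k}-s_k\}$.

\item Differentiating~\eqref{Eq:Identity} at $\bar s$ shows that $L(\cdot;t(1-2t),\bar\beta,\bar\alpha)$ has zero linear part. Its value at $\bar s$ is $t-t^2$ by~\eqref{Eq:Bounds}.

Conversely, suppose that $L(\cdot;\lambda,a,b)\equiv t-t^2$. Evaluating at $\bar s$ gives $a_k\bar\alpha_k=b_k\bar\beta_k=0$ for all $k$. Put $a_k':=a_k-\bar\beta_k$ and $b_k':=b_k-\bar\alpha_k$. If $\bar\alpha_k>0$, then $a_k'=0$. If $\bar\beta_k>0$, then $b_k'=0$. If both vanish, then $a_k',b_k'\geq0$. In every case $|a_k'+b_k'|=|a_k'|+|b_k'|$.

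The coefficient of $s_{k+1}$ in $L$ is $2^{-k-1}+a_{k+1}-b_{k+1}-a_k-b_k$, and it is zero for both sets of multipliers. Subtracting, we find
\[|a_k'|+|b_k'|=|a_k'+b_k'|=|a_{k+1}'-b_{k+1}'|\leq|a_{k+1}'|+|b_{k+1}'|.\]
A nonnegative, nondecreasing, summable sequence is zero, so $a'=b'=0$. The coefficient of $s_0$ then determines $\lambda$.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHH} B.~Beach, R.~Hildebrand, and J.~Huchette. Compact mixed-integer programming formulations in quadratic optimization. \emph{Journal of Global Optimization}, 84:869--912, 2022.
\bibitem{BKS} H.~F. Bohnenblust, S.~Karlin, and L.~S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.
\bibitem{Datta} R.~S. Datta. Universality of Nash equilibria. \emph{Mathematics of Operations Research}, 28:424--432, 2003.
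\bibitem{FKZ} E.~A. Feinberg, P.~O. Kasyanov, and M.~Z. Zgurovsky. Continuity of equilibria for two-person zero-sum games with noncompact action sets and unbounded payoffs. arXiv:1609.03990.
\bibitem{F} Z.~Feinstein. Continuity and sensitivity analysis of parameterized Nash games. arXiv:2007.04388.
\bibitem{FRZ} Z.~Feinstein, B.~Rudloff, and J.~Zhang. Dynamic set values for nonzero-sum games with multiple equilibriums. \emph{Mathematics of Operations Research}, 47:616--642, 2022.
\bibitem{Fort} M.~K. Fort, Jr. Points of continuity of semi-continuous functions. \emph{Publicationes Mathematicae Debrecen}, 2:100--102, 1951.
\bibitem{GG} D.~Gale and O.~Gross. A note on polynomial and separable games. \emph{Pacific Journal of Mathematics}, 8:735--741, 1958.
\bibitem{HL} Z.~Hellman and Y.~J. Levy. Measurable selection for purely atomic games. \emph{Econometrica}, 87:593--629, 2019.
\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
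\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2:229--260, 2007.
\bibitem{Levy} Y.~J. Levy. Projections and functions of Nash equilibria. \emph{International Journal of Game Theory}, 45:435--459, 2016.
\bibitem{Nowak} A.~S. Nowak. Universally measurable strategies in zero-sum stochastic games. \emph{Annals of Probability}, 13:269--287, 1985.
\bibitem{Ost} M.~I. Ostrovskii. Weak* sequential closures in Banach space theory and their applications. arXiv:math/0203139.
\bibitem{PS} K.~Prikry and W.~D. Sudderth. Measurability of the value of a parametrized game. \emph{International Journal of Game Theory}, 45:675--683, 2016.
\bibitem{SG} C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey. Metrizing weak convergence with maximum mean discrepancies. arXiv:2006.09268.
\bibitem{VV} G.~Vigeral and Y.~Viossat. Semi-algebraic sets and equilibria of binary games. \emph{Operations Research Letters}, 44:19--24, 2016.
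\bibitem{WJ} W.-T. Wu and J.-H. Jiang. Essential equilibrium points of $n$-person non-cooperative games. \emph{Scientia Sinica}, 11:1307--1322, 1962.
\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\end{document}
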